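# A Minimax-Optimal Model-Free Algorithm for Average-Reward CMDPs with Many Constraints and Adversarially Moving Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average-reward Constrained Markov Decision Processes (CMDPs) with $S$ states, $A$ actions and $m$ constraints whose thresholds an adversary may change at every step. We give a model-free algorithm with $\tilde O(\sqrt{HSAK\log(m+1)})$ regret and constraint violation over $K$ steps. Regret is measured against the best policy for each step's thresholds, and $H$ bounds the time these policies take to reach a reference state. The bound does not depend on how much the thresholds vary. The algorithm stores $\tilde O(SA+m)$ numbers, so it needs neither a model nor a Q-function per constraint. Under Slater's condition with margin $\delta$, the violation becomes zero at the price of a factor $1/\delta$ in regret. The dependence on $H,S,A,K$ and $\delta$ is optimal up to logarithms. For fixed thresholds, $H$ can be replaced by the span of the optimal relative value functions.

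## Introduction

Systems that run continuously, such as wireless schedulers and data centers, must earn reward while meeting service requirements. CMDPs (Altman 1999) express each requirement as a threshold on a long-run utility. Such systems often have one requirement per user, and the demand changes over time. Virtual queues suit this situation because they need no forecast of the demand (Neely 2010). When the dynamics are unknown, however, every change in the queues changes the Lagrangian reward that the agent is learning to optimize.

A model-based learner can re-plan when its objective changes (Wu, Braverman, and Yang 2021), at the cost of storing $S^2A$ transition probabilities. For average-reward CMDPs with a fixed threshold, Chen, Jain, and Luo (2022) obtain $\sqrt K$ regret efficiently in the ergodic case and inefficiently in the weakly communicating case. Yu, Bae, and Lee (2026) make the latter rate efficient by adding the queue to the state.

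A model-free learner has to learn its value functions again from new samples. Triple-QA (Wei, Liu, and Ying 2022) freezes the multiplier over long frames and restarts its reward and utility Q-functions in each frame. Its regret is $\tilde O(K^{5/6})$, and its authors ask whether a model-free algorithm can reach $\sqrt K$. For linear CMDPs, Ghosh, Zhou, and Shroff (2023) obtain $K^{3/4}$ efficiently, and $\sqrt K$ either inefficiently or under mixing assumptions. Yu, Baek, and Lee (2026) improve $K^{3/4}$ to $K^{2/3}$. These results concern a fixed threshold, while guarantees for non-stationary CMDPs grow with a variation budget (Wei et al. 2023). Moreover, one Q-function per constraint takes as much memory as a model once $m\ge S$. This raises the following question.

*Can a model-free algorithm meet many constraints with arbitrarily moving thresholds, at the rate that is optimal for one fixed constraint and unlimited memory?*

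We show that it can; see Table 1. The proof pairs two new results. The first is a critic whose cost for following the multiplier is governed by a sum of *squared* multiplier movements over all time scales. The second is a virtual queue whose regret bound contains the same sum with a *negative* sign. Thus the queue pays for the relearning it causes.

| | Model-free | Constraints | Regret | Violation |
|---|---|---|---|---|
| Wei, Liu, and Ying (2022) | yes | one, fixed | $\kappa\sqrt{SA}K^{5/6}/\delta$ | $0$ |
| Chen, Jain, and Luo (2022), ergodic | no | one, fixed | $\mathrm{poly}\cdot\sqrt K$ | $\mathrm{poly}$ |
| Yu, Bae, and Lee (2026) | no | one, fixed | $\kappa^2S^2A\sqrt K/\delta$ | $\mathrm{poly}\cdot\sqrt K$ |
| **Theorem 1(a)** | yes | $m$, adversarial | $\sqrt{HSAK}$ | $\sqrt{HSAK}$ |
| **Theorem 1(b)** | yes | $m$, adversarial | $\sqrt{HSAK}/\delta$ | $0$ |
| **Theorem 2** | yes | $m$, fixed | $\sqrt{\kappa SAK}$ | $\sqrt{\kappa SAK}$ |

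Table 1: Bounds up to logarithmic factors. Here $\kappa$ bounds the spans of the optimal relative value functions, and poly is a polynomial in problem parameters other than $K$.

Several components come from earlier work:

- Reducing a vector goal to weighted scalar goals goes back to Blackwell (1956).
- Chen, Lu, and Zhang (2026) estimate value differences at dyadic time scales and bound their variances through upper Bellman inequalities, for a fixed reward and a generative model. Zhang and Xie (2023) use reference value functions online.
- The ensemble estimator follows Cassel, Levy, and Mansour (2024) and Cassel and Rosenberg (2026).
- Adjusting a gain estimate through the value of a reference state follows Abounadi, Bertsekas, and Borkar (2001).
- Value clipping follows Fruit et al. (2018).

## Preliminaries

At step $k=0,\dots,K-1$, the agent is in state $s_k\in\mathcal S$ and takes action $a_k\in\mathcal A$. Write $x_k=(s_k,a_k)$. The agent observes $\xi_k=(u_k,s_{k+1})$, which given the past has an unknown distribution $P_{x_k}$. The vector $u_k\in[0,1]^{m+1}$ holds the reward $u_{k,0}$ and $m\ge1$ utilities. We write $P_xF$ and $\mathrm{Var}_xF$ for the mean and variance of $F(\xi)$ under $P_x$.

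A threshold vector $\rho_k\in[0,1]^m$ is then revealed. It may depend on everything observed so far, including $\xi_k$.

The agent is given a state $s^\circ$ and a number $H\ge1$. Let $\tau=\min\{k\ge1:s_k=s^\circ\}$, and let $\Pi_H$ be the set of stationary randomized policies with $\mathbb E^\pi_s[\tau]\le H$ for all $s$. Each $\pi\in\Pi_H$ has a long-run average $J^\pi\in[0,1]^{m+1}$ of $u_k$ that does not depend on the initial state. Let $\mathcal J$ be the convex hull of these vectors, and define

$$J^*(\rho)=\sup\{J_0:\ J\in\mathcal J,\ J_i\ge\rho_i\text{ for }1\le i\le m\}.$$

We call $\rho$ *feasible* if this set is nonempty. Suppose every stationary policy is irreducible, as in Wei, Liu, and Ying (2022). Then for any $s^\circ$, some finite $H$ makes $\Pi_H$ contain all stationary policies, and $J^*(\rho)$ is the usual optimal value of the CMDP.

**Assumption 1.** Every $\rho_k$ is feasible.

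**Assumption 2 (Slater's condition).** For some $\delta>0$, every $\rho_k+\delta\mathbf 1$ is feasible.

Assumption 2 is used only for zero violation. Performance is measured by the signed sums

$$\mathrm{Regret}(n)=\sum_{k<n}\big(J^*(\rho_k)-u_{k,0}\big),\qquad \mathrm{Violation}(n)=\max_{1\le i\le m}\sum_{k<n}(\rho_{k,i}-u_{k,i}).$$

## Primal-Dual Q-Learning on All Time Scales (Dyadic-QA)

Let $N=2^L$ be the smallest power of two greater than $K$, and let $p\in(0,1)$ be a failure probability. Set

$$\kappa=2H,\quad \gamma=1-\frac1\kappa,\quad \iota=\log\frac{12SAN^4}{p},\quad G=\lceil13\iota\rceil,\quad \eta=\sqrt{\frac{\kappa SAK}{\log(m+1)}}.$$

We arrange the steps in a binary indexed tree (Fenwick 1994). For $k\ge1$, let $2^{\ell(k)}$ be the largest power of two dividing $k$. The parent of $k$ is $k^-=k-2^{\ell(k)}$, and the root is $0$. Write $t\preceq k$ if $t$ is $k$ or an ancestor of $k$.

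**Virtual queues.** Step $k$ produces a target $\theta_k\in[0,1]^{m+1}$, defined in (8), and a deficit $v_k=\theta_k-u_k$. Let $Z_0=0$ and

$$Z_k=Z_{k^-}+\frac1{\ell(k)+2}\sum_{t=k^-}^{k-1}v_t,\qquad \lambda_{k,i}=\frac{e^{Z_{k,i}/\eta}}{\sum_{i'=0}^m e^{Z_{k,i'}/\eta}}.\tag{1}$$

A deficit therefore loses a little weight whenever it is merged into a longer block. Let $\alpha_k=\|\lambda_k-\lambda_{k^-}\|_1$, and let $d^\lambda$ be the tree distance in which the edge $(k^-,k)$ has length $\alpha_k$.

**Gain estimate.** With corrections $o_t\ge0$ defined in (7), let

$$j_k=\min\Big\{1,\ \min_{t<k}\big[(j_t-o_t/H)^++d^\lambda(t,k)\big]\Big\},\qquad \phi_k(u)=\lambda_k^\top u-j_k.\tag{2}$$

An empty minimum is $+\infty$. Let $d$ be the tree distance with edge lengths $\Delta_k=\alpha_k+|j_k-j_{k^-}|$. Then $|\phi_k|\le1$ and $|\phi_k-\phi_t|\le d(t,k)$.

**Critic.** Each step $t$ records a value $y_t\ge0$ for its state. We form two envelopes of these records and mix them:

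$$\begin{aligned}V_k(s)&=\min\Big\{\kappa,\ \min_{t<k:\,s_t=s}[y_t+\kappa d(t,k)]\Big\},\\ W_k(s)&=\min\Big\{2\kappa,\ \min_{t<k:\,s_t=s}[y_t+2\kappa d(t,k)]\Big\},\\ f_k(u,s')&=\phi_k(u)+\gamma W_k(s')+(1-\gamma)V_k(s').\end{aligned}\tag{3}$$

For $t\le k$, the triangle inequality gives $V_k\le V_t+\kappa d(t,k)$ and $W_k\le W_t+2\kappa d(t,k)$. Define $D_{t,k}=f_t-f_k+2\kappa d(t,k)$. Writing $d=d(t,k)$, we have

$$D_{t,k}=[\phi_t-\phi_k+d]+\gamma[W_t-W_k+2\kappa d]+(1-\gamma)[V_t-V_k+\kappa d],\tag{4}$$

and all three brackets are nonnegative. This is the reason for using two envelopes: a Bellman backup does not increase the slope $2\kappa$.

Put $X_0=2\kappa-f_0\in[0,2]$ and $X_t=D_{t^-,t}\ge0$ for $t\ge1$. Then

$$f_k=2\kappa+2\kappa d(0,k)-\sum_{t\preceq k}X_t.\tag{5}$$

For $t\preceq k$, take the values $X_t(\xi_i)$ at the steps $i\in[t,k)$ with $x_i=x$, and deal them cyclically into $G$ groups. Let $\hat X_{t,k}(x)$ be the minimum over the groups of $(\text{sum})/(\text{size}+1)$. Define

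$$Q_k(x)=2\kappa+2\kappa d(0,k)-\sum_{t\preceq k}\hat X_{t,k}(x).\tag{6}$$

With the floor $\underline y(s)=H\cdot\mathbf 1\{s=s^\circ\}$, set

$$y_k=\max\{Q_k(x_k),\underline y(s_k)\},\qquad o_k=y_k-Q_k(x_k).\tag{7}$$

Finally, the targets are

$$\theta_{k,i}=\rho_{k,i}\ \ (i\ge1),\qquad \theta_{k,0}=\mathrm{clip}_{[0,1]}\left(\frac{j_k-\sum_{i\ge1}\lambda_{k,i}\rho_{k,i}}{\lambda_{k,0}}\right).\tag{8}$$

**Algorithm 1: Dyadic-QA.** For $k=0,\dots,K-1$:

1. Compute $\lambda_k$ and $j_k$ from (1) and (2).
2. Take $a_k\in\arg\max_aQ_k(s_k,a)$, and record $y_k$ and $o_k$ from (7).
3. Observe $\xi_k$. For each $t\preceq k$, add $X_t(\xi_k)$ to the next group of $(t,x_k)$.
4. Observe $\rho_k$, and compute $\theta_k$ and $v_k$.

The algorithm stores $O(SA\iota^2+m\iota)$ real numbers and uses $O(A\iota^2+m\iota)$ operations per step; see the supplementary material. In the results below,

$$\mathcal B=\iota^{c_\star}\sqrt{\kappa SAK\log(m+1)},$$

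where $c_\star$ is a universal constant that we do not optimize.

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) With probability at least $1-p$, Dyadic-QA satisfies $\mathrm{Regret}(n)\le\mathcal B$ and $\mathrm{Violation}(n)\le\mathcal B$ for all $n\le K$.*

*(b) Suppose Assumption 2 also holds, and let $K_0$ be an integer with $\mathcal B/\delta\le K_0\le K$. Add $\epsilon=\mathcal B/K_0$ to every threshold during the first $K_0$ steps. Then, with probability at least $1-p$, for all $K_0\le n\le K$,*

$$\mathrm{Regret}(n)\le(1+1/\delta)\mathcal B,\qquad \mathrm{Violation}(n)\le0.$$

The choice $K_0=K$ requires no knowledge of $\delta$. For fixed thresholds, no reference state or communication assumption is needed.

**Theorem 2.** *Let $\rho_k=\rho$ for all $k$, and let $\kappa\ge1$ be given. Suppose there are a stationary policy $\pi$, a number $J\in[0,1]$ and a function $h:\mathcal S\to[0,\kappa]^{m+1}$, all unknown, such that coordinatewise*

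$$\sum_a\pi(a|s)P_{s,a}[u+h(s')]\ge(J,\rho)+h(s)\quad\text{for all }s.\tag{9}$$

*Then a restarted version of Dyadic-QA, with the same memory, satisfies $\sum_{k<n}(J-u_{k,0})\le\mathcal B$ and $\mathrm{Violation}(n)\le\mathcal B$ for all $n\le K$, with probability at least $1-p$.*

By the Bellman equation, (9) holds for any feasible policy with state-independent gains whose relative value functions have span at most $\kappa$. Wei, Liu, and Ying (2022) assume such a bound for the optimal policies of slightly tightened problems. Under their assumptions and for large $K$, tightening by $\mathcal B/K$ therefore gives zero violation at time $K$ and regret $\tilde O(\sqrt{\kappa SAK}/\delta)$.

**Theorem 3.** *Let $S\ge2$, $A\ge8$ even, $H\ge4$, $K\ge HSA$ and $0<\delta\le1/4$. For every algorithm, with any amount of memory, there is an ergodic CMDP with one fixed constraint on which*

$$2\delta\,\mathbb E[\mathrm{Regret}(K)]+\mathbb E[\mathrm{Violation}(K)]\ge3\cdot10^{-5}\sqrt{HSAK}.$$

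*In this CMDP, Assumption 2 holds, all stationary policies lie in $\Pi_H$, and (9) holds with $\kappa=H$ and $J=J^*(\rho)$.*

## Proof of the Main Theorem

### Notations

We write $a\lesssim b$ if $a\le\iota^cb$ for a universal constant $c$. Note that $L\le\iota$ and $N\le2K$. For a given $n\le K$ and $q\in\{1,2\}$, let

$$\Lambda_q=1+\sum_{k=1}^n\alpha_k^q,\qquad \Sigma_q=1+\sum_{k=1}^n\Delta_k^q.$$

Formulas (1)–(3) also define their quantities at $k=K$. The three lemmas below are proved in the supplementary material.

### Regret Analysis

The first lemma is deterministic. Its negative term comes from the weights $1/(\ell(k)+2)$ in (1).

**Lemma 4.** *For any deficits $v_k\in[-1,1]^{m+1}$ and any $n\le K$, we have $\Lambda_1\le1+LN/\eta$ and*

$$\max_{0\le i\le m}\sum_{k<n}v_{k,i}\le\sum_{k<n}\lambda_k^\top v_k+(L+1)\eta\log(m+1)+\frac N{2\eta}-\frac\eta2(\Lambda_2-1).$$

The second lemma bounds the cost of following a moving multiplier.

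**Lemma 5.** *Run the critic (3)–(7) with greedy actions, any $\kappa\ge1$ and any floor $\underline y\ge0$. Let the probability vectors $\lambda_k$ and the numbers $j_k\in[0,1]$ be arbitrary functions of the past. With probability at least $1-p/N^2$, we have $Q_k(x)\ge P_xf_k$ for all $k<K$ and all $x$, and for all $n\le K$,*

$$\sum_{k<n}(j_k-\lambda_k^\top u_k)\lesssim\sqrt{\kappa SAK\,\Sigma_2}+\kappa SA\,\Sigma_1+\sum_{k<n}o_k.$$

The third lemma shows that $j_k$ is optimistic and moves about as much as $\lambda_k$.

**Lemma 6.** *Under Assumption 1 and on the event of Lemma 5, Dyadic-QA satisfies $\theta_{k,0}\ge J^*(\rho_k)$ for all $k<K$. Moreover, for all $n\le K$,*

$$\lambda_k^\top\theta_k\le j_k\ \ (k<n),\qquad \Sigma_1\lesssim\Lambda_1,\qquad \Sigma_2\lesssim\Lambda_2,\qquad \sum_{k<n}o_k\le\kappa\Lambda_1.\tag{10}$$

We now combine the lemmas. By (10), $\lambda_k^\top v_k\le j_k-\lambda_k^\top u_k$. Hence, for some $\beta=\iota^{O(1)}$,

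$$\max_i\sum_{k<n}v_{k,i}\le\beta\Big(\sqrt{\kappa SAK\Lambda_2}+\kappa SA\Lambda_1+\eta\log(m+1)+\frac K\eta\Big)-\frac\eta2\Lambda_2.$$

Since $\beta\sqrt{\kappa SAK\Lambda_2}\le\frac\eta2\Lambda_2+\beta^2\kappa SAK/(2\eta)$, the term $\Lambda_2$ cancels. We never need to bound it. Using $\Lambda_1\le1+LN/\eta$ gives

$$\max_i\sum_{k<n}v_{k,i}\lesssim\frac{\kappa SAK}\eta+\eta\log(m+1)+\kappa SA.$$

If $K\ge\kappa SA$, the last term is at most $\sqrt{\kappa SAK}$. Otherwise the left side is at most $K\le\sqrt{\kappa SAK}$. In both cases,

$$\max_{0\le i\le m}\sum_{k<n}(\theta_{k,i}-u_{k,i})\lesssim\sqrt{\kappa SAK\log(m+1)}.\tag{11}$$

Coordinate $0$ of (11), together with $\theta_{k,0}\ge J^*(\rho_k)$, gives the regret bound in Theorem 1(a).

### Constraint Violation Analysis

Coordinates $1,\dots,m$ of (11) give the violation bound in part (a).

In part (b) we have $\epsilon\le\delta$, so the tightened thresholds are feasible and part (a) applies to them. For $n\ge K_0$, the violation of the original thresholds is at most $\mathcal B-\epsilon K_0=0$. By convexity of $\mathcal J$,

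$$J^*(\rho_k+\epsilon\mathbf 1)\ge(1-\epsilon/\delta)J^*(\rho_k)\ge J^*(\rho_k)-\epsilon/\delta.$$

Tightening thus adds at most $K_0\epsilon/\delta=\mathcal B/\delta$ to the regret. This proves Theorem 1. □

### Fixed Thresholds under a Span Bound

We now prove Theorem 2. A *run with target* $\vartheta\in[0,1]$ is a fresh copy of Algorithm 1 that uses the given $\kappa$ and

$$\theta_k=(\vartheta,\rho),\qquad j_k=\lambda_k^\top\theta_k,\qquad \underline y=0.$$

The run *aborts*, before acting, as soon as $\max_aQ_k(s_k,a)<0$. This cannot happen at its first step, because $Q_0=2\kappa$. We apply Lemma 5 conditionally on the start of the run, imagining that the run continues for $K$ steps. Two facts hold on the resulting event.

First, $o_k=0$ before the run aborts, and $\Delta_k\le2\alpha_k$. So (10), and hence (11), holds for every prefix of the run.

Second, the run never aborts if $\vartheta\le J$. To see this, let $h_k=\lambda_k^\top h$, so that $0\le h_k\le\kappa$ and $|h_k-h_t|\le\kappa d(t,k)$. If $y_t\ge h_t(s_t)$ for all $t<k$, then $W_k\ge V_k\ge h_k$. By (9),

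$$Q_k(x_k)\ge\sum_a\pi(a|s_k)P_{s_k,a}f_k\ge h_k(s_k)\ge0,$$

which continues the induction.

To search for $J$, use epochs $i=0,1,\dots$ of length $2^i$, starting from $\bar J_0=1$. Epoch $i$ tries the targets $(\bar J_i-2^q/N)^+$ for $q=0,1,\dots$, and moves to the next one whenever a run aborts. Let $\bar J_{i+1}$ be the last aborted target of the epoch, or $\bar J_i$ if there is none.

With probability at least $1-p$, the event of Lemma 5 holds for the first $L(L+1)\le N^2$ runs. There are at most $L$ epochs, and the target for $q=L$ is $0$, so no further runs occur.

Aborted targets exceed $J$, so $\beta_i=\bar J_i-J\ge0$. Every target in epoch $i$ is at least $\bar J_i-2(\bar J_i-\bar J_{i+1})-1/N$. Equivalently,

$$J-\vartheta\le\beta_i-2\beta_{i+1}+1/N.$$

Sum this over epochs $0,\dots,i-1$ and the first $l\le2^i$ steps of epoch $i$. The sum telescopes to at most $\beta_0-2^i\beta_i+l\beta_i+1\le2$. Adding (11) over the runs proves Theorem 2. □

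## Conclusion

Up to logarithmic factors, many constraints, moving thresholds and the absence of a model together cost nothing in minimax regret. A separation of time scales between the multiplier and the critic is also unnecessary, provided that the queue pays for the critic's relearning.

The results are theoretical, and their logarithmic factors are large. Theorem 1 uses a known reference state and a hitting-time bound. We do not know whether a span bound alone suffices when the thresholds move.

# Supplementary Materials

## Notations

A *dyadic interval of level $l$* is a set of integers $I=[i2^l,(i+1)2^l)\subseteq[0,N)$. Its first element is $k_I$, and its left and right halves are $I'$ and $I''$. The dyadic interval of twice the length containing $I$ is $I^+$. We use three properties of the tree.

- The descendants of $t\ge1$, including $t$, form $T_t=[t,t+2^{\ell(t)})$. This is the right half of the dyadic interval $B_t=[t^-,t+2^{\ell(t)})$. We set $T_0=[0,N)$.
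- If $k\in I$, then $k_I\preceq k$. The path between them stays in $I$ and has at most $L$ edges.
- The walk $0,1,\dots,n$ enters and leaves each $T_t$ at most once. Hence $\sum_{k<n}d(k,k+1)\le2\sum_{k=1}^n\Delta_k$, and likewise for $d^\lambda$.

## Auxiliary Lemmas

The first lemma controls sequences that can rise only as fast as the tree distance allows.

**Lemma 7.** *Let $e$ be a tree distance with edge lengths $e_k$. Let $F_0,\dots,F_n$ lie in an interval of length $R$, with $F_k\le F_t+e(t,k)$ whenever $t\le k$. For $k\in I$ with $k\le n$, define*

$$M_{I,k}=\max_{k_I\le t\le k}\,[F_{k_I}-F_t-e(k_I,t)].$$

*Let $M_I$ and $\omega_I$ be the maxima of $M_{I,k}$ and $e(k_I,k)$ over these $k$, or $0$ if there is no such $k$. Then*

$$0\le M_{I,k}\le F_{k_I}-F_k+e(k_I,k)\le M_{I,k}+2\omega_I.\tag{12}$$

*Moreover, summing over the intervals of any one level,*

$$\sum_I(M_I+2\omega_I)\le R+4\sum_{k=1}^ne_k,\qquad \Big(\sum_I(M_I+2\omega_I)^2\Big)^{1/2}\le R+4\Big(L\sum_{k=1}^ne_k^2\Big)^{1/2}.\tag{13}$$

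*Proof.* The outer inequalities in (12) follow by taking $t=k_I$ and $t=k$. The middle one follows from $F_k\le F_t+e(k_I,t)+e(k_I,k)$.

Let $I=B_t$ with $t\le n$. By (12), $M_{I'}\le F_{t^-}-F_t+e_t$. For $k\in I''$ we have $e(t^-,k)=e_t+e(t,k)$, so $M_{I''}\le M_I-(F_{t^-}-F_t)+e_t$. Therefore

$$M_{I'}+M_{I''}\le M_I+2e_t.$$

If $t>n$, the left side equals $M_I$. All terms are nonnegative. So for $q\in\{1,2\}$, passing from level $l+1$ to level $l$ increases the $\ell_q$ norm of $(M_I)_I$ by at most twice the $\ell_q$ norm of $(e_t)_{\ell(t)=l,\,t\le n}$. At the top level, $M_I\le R$. Finally, $\omega_I$ is a sum of at most $L$ lengths $e_t$ with $t\in I$. The triangle and Cauchy–Schwarz inequalities give (13). □

**Lemma 8.** *With probability at least $1-2SAN^2e^{-\iota}$, the following holds for all $t\preceq k<K$ and all $x$. If $x$ was visited $\nu$ times in $[t,k)$, then*

$$0\le P_xX_t-\hat X_{t,k}(x)\le\sqrt{\frac{2G\iota\,\mathrm{Var}_xX_t}{\nu+1}}+\frac{2G\iota\,P_xX_t}{\nu+1}.$$

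*Proof.* Condition on the past at the start of step $t$, which fixes $X_t$. The later outcomes at $x$, extended by fresh draws if necessary, are i.i.d. with law $P_x$. Let $\mu=P_xX_t$. The case $\mu=0$ is trivial.

Theorem 1 of Feige (2006) states that independent nonnegative variables $Y_i$ with means at most $1$ satisfy $\Pr(\sum Y_i<\sum\mathbb EY_i+1)\ge1/13$. After scaling by $\mu$, each group's estimate is at most $\mu$ with probability at least $1/13$. For fixed $\nu$ the groups are independent, so the left inequality fails with probability at most $(12/13)^G\le e^{-\iota}$.

Since $\mu-X_t\le\mu$, the one-sided Bernstein inequality applies. Except with probability $e^{-\iota}$, a group of size $q$ has sum at least $q\mu-\sqrt{2q\iota\,\mathrm{Var}_xX_t}-\mu\iota$. As $q+1\ge(\nu+1)/G$, the right inequality follows. For each $(t,x)$ there are at most $N$ events of each kind. □

## Detailed Proof

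### Proof of Lemma 4

Set $v_k=0$ for $k\ge n$, which leaves $\lambda_0,\dots,\lambda_n$ unchanged. For $I$ of level $l$, let $v_I=\sum_{k\in I}v_k$ and

$$\Phi_I=\max_\lambda\big\{\lambda^\top v_I-(l+1)\eta\,\mathrm{KL}(\lambda\|\lambda_{k_I})\big\},$$

where the maximum is over probability vectors.

Let $I=B_k$ and $w=(\ell(k)+2)\eta$. By (1), $\lambda_k\propto\lambda_{k^-}\exp(v_{I'}/w)$. Hence, for every $\lambda$,

$$\lambda^\top v_{I'}-w\,\mathrm{KL}(\lambda\|\lambda_{k^-})=\lambda_k^\top v_{I'}-w\,\mathrm{KL}(\lambda_k\|\lambda_{k^-})-w\,\mathrm{KL}(\lambda\|\lambda_k).$$

Add $\lambda^\top v_{I''}$ and maximize over $\lambda$. The divergence has coefficient $w$ in $\Phi_I$, and coefficient $w-\eta$ in $\Phi_{I'}$ and $\Phi_{I''}$. With Pinsker's inequality,

$$\Phi_I\le\Phi_{I'}+\Phi_{I''}-\eta\,\mathrm{KL}(\lambda_k\|\lambda_{k^-})\le\Phi_{I'}+\Phi_{I''}-\frac\eta2\alpha_k^2.$$

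Summing over $k$ gives $\Phi_{[0,N)}\le\sum_{k<N}\Phi_{\{k\}}-\frac\eta2\sum_{k=1}^n\alpha_k^2$. Hoeffding's lemma gives $\Phi_{\{k\}}\le\lambda_k^\top v_k+1/(2\eta)$. Taking $\lambda$ to be a unit vector gives $\Phi_{[0,N)}\ge\sum_{k<n}v_{k,i}-(L+1)\eta\log(m+1)$. This proves the displayed inequality of the lemma.

For the bound on $\Lambda_1$, note that

$$\alpha_k^2\le\mathrm{KL}(\lambda_k\|\lambda_{k^-})+\mathrm{KL}(\lambda_{k^-}\|\lambda_k)=\frac{(\lambda_k-\lambda_{k^-})^\top v_{I'}}w\le\frac{\alpha_k2^{\ell(k)}}\eta.$$

At most $N/2^l$ indices have $\ell(k)=l$, so $\sum_k\alpha_k\le LN/\eta$. □

### Proof of Lemma 5

We always have $0\le V_k\le W_k\le2\kappa$, $-1\le f_k\le2\kappa$ and $\Delta_k\le3$. We work on the event of Lemma 8 and on two further events introduced in Steps 2 and 4. None of these events depends on $n$.

**Step 1: Bellman residuals.** By (5), (6) and Lemma 8, $Q_k(x)\ge P_xf_k$. If $t<k$ and $s_t=s$, then (4) and the greedy choice give

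$$P_{s,a}f_k\le P_{s,a}f_t+2\kappa d(t,k)\le y_t+2\kappa d(t,k).$$

Together with $f_k\le2\kappa$, this yields

$$P_{s,a}f_k\le W_k(s)\quad\text{for all }s,a,k.\tag{14}$$

Define the nonnegative quantities

$$b_k=Q_k(x_k)-P_{x_k}f_k,\qquad c_k=W_k(s_k)-P_{x_k}f_k,$$

$$\sigma_k=\sum_s\big[W_k(s)+2\kappa d(k,k+1)-W_{k+1}(s)\big].$$

Each summand of $\sigma_k$ is nonnegative, and telescoping gives $\sum_{k<n}\sigma_k\le4\kappa S\Sigma_1$. Since $W_{k+1}(s_k)\le y_k+2\kappa d(k,k+1)$, we have $W_k(s_k)\le y_k+\sigma_k$. Thus $c_k\le b_k+o_k+\sigma_k$.

Let $C_I=\sum_{k\in I,\,k<n}(c_k+\sigma_k)$ and $C=C_{[0,N)}$. Then

$$C\le\sum_{k<n}(b_k+o_k)+8\kappa S\Sigma_1.\tag{15}$$

Also, $\phi_k(u_k)\ge f_k(\xi_k)-W_k(s_{k+1})\ge f_k(\xi_k)-W_{k+1}(s_{k+1})-\sigma_k$. Summing and using $W_n\le2\kappa=W_0$, we get

$$\sum_{k<n}(j_k-\lambda_k^\top u_k)\le C+\sum_{k<n}\big(P_{x_k}f_k-f_k(\xi_k)\big).\tag{16}$$

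**Step 2: Variance along the trajectory.** Let $\mathcal Z=\{2^i\kappa:-L\le i\le L+6\}$. For $k\in I$ and $z\in\mathcal Z$, define

$$\mu_{I,k}=P_{x_k}D_{k_I,k},\qquad \chi_k(I,z)=P_{x_k}\left[\frac{(D_{k_I,k}-\mu_{I,k})^2}{z+D_{k_I,k}}\right].$$

Let $\Gamma_x(I,z)$ be the sum of $\chi_k(I,z)$ over the $k\in I$ with $k<n$, $x_k=x$ and $\mu_{I,k}\le z$. We claim that

$$\sum_x\Gamma_x(I,z)\le8\Big(C_I+\frac{|I|z}\kappa\Big)+16z\iota.\tag{17}$$

Write $t=k_I$, $\mu_k=\mu_{I,k}$, $Y_k=D_{t,k}(\xi_k)$ and $U_k=W_t-W_k+2\kappa d(t,k)$. We have three inequalities:

- $Y_k\ge\gamma U_k(s_{k+1})$, by (4);
- $\mu_k\le U_k(s_k)+c_k$, by (14) at time $t$;
- $U_{k+1}\le U_k+\sigma_k$, by the triangle inequality.

Hence $\gamma\mu_{k+1}\le Y_k+\sigma_k+c_{k+1}$.

The function $\Psi(y)=zy/(z+y)$ on $[0,\infty)$ is increasing, concave, 1-Lipschitz and bounded by $z$, and $\Psi(0)=0$. Therefore

$$\Psi(\mu_{k+1})-z/\kappa\le\gamma\Psi(\mu_{k+1})\le\Psi(\gamma\mu_{k+1})\le\Psi(Y_k)+\sigma_k+c_{k+1}.$$

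Let $\zeta_k=\Psi(\mu_k)-\Psi(Y_k)$. Since $\mu_t=0$, summing gives

$$\sum_{k\in I,\,k<n}\zeta_k\le C_I+|I|z/\kappa.\tag{18}$$

A direct calculation shows that

$$\zeta_k=\frac{z^2(\mu_k-Y_k)}{(z+\mu_k)(z+Y_k)}=\frac{z^2}{(z+\mu_k)^2}\Big[\mu_k-Y_k+\frac{(\mu_k-Y_k)^2}{z+Y_k}\Big].$$

So the conditional mean of $\zeta_k$ is $\bar\zeta_k=z^2\chi_k(I,z)/(z+\mu_k)^2\ge0$. Its conditional second moment is at most $z\bar\zeta_k$, and $|\zeta_k|\le z$.

Using $e^y\le1+y+y^2$ for $y\le1$, the process $\exp\sum_k(\bar\zeta_k/(4z)-\zeta_k/(2z))$ is a supermartingale. By Ville's inequality, except with probability $e^{-\iota}$,

$$\sum_{k\in I,\,k<n}\bar\zeta_k\le2\sum_{k\in I,\,k<n}\zeta_k+4z\iota\quad\text{for all }n.$$

When $\mu_k\le z$ we have $\chi_k(I,z)\le4\bar\zeta_k$, so (18) gives (17). We impose this event for all pairs $(I,z)$. There are at most $2N(2L+7)\le9N^2$ of them.

**Step 3: Total estimation error.** Let $n_t(x)$ count the visits to $x$ in $T_t\cap[0,n)$. Summing Lemma 8 over these visits gives

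$$\sum_{k<n}b_k\lesssim\sum_x\sum_{t<n}\Big(\sqrt{n_t(x)\mathrm{Var}_xX_t}+P_xX_t\Big).\tag{19}$$

The terms with $t=0$ contribute $O(\sqrt{SAN}+SA)$.

For the other terms, apply Lemma 7 to $F_k=f_k(\xi)$ for each $\xi$, with $e=2\kappa d$ and $R=3\kappa$. Now $M_I$ is a function of $\xi$, and the middle expression of (12) is $D_{k_I,k}$. Let $z_I=z_I(x)$ be the smallest element of $\mathcal Z$ that is at least $4(P_xM_I+2\omega_I)$. It exists because this number is at most $60\kappa L$. By (12),

$$P_xD_{k_I,k}\le z_I/4\quad(k\in I,\ k\le n),\qquad 2\omega_I\le z_I/4.\tag{20}$$

For $I=[0,N)$, set $z_{I^+}=9\kappa$, which bounds every $X_t$. Let $\hat z_I=z_I+z_{I^+}$. We have $z_I\le8(P_xM_I+2\omega_I)+\kappa/N$. So (13) and Jensen's inequality give, summing over all dyadic intervals,

$$\sum_I\hat z_I(x)\lesssim\kappa\Sigma_1,\qquad \sum_I\hat z_I(x)^2\lesssim\kappa^2\Sigma_2.\tag{21}$$

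Since $P_xX_t\le z_{B_t}$, the terms $P_xX_t$ in (19) contribute $\lesssim\kappa SA\Sigma_1$.

Fix $x$ and $1\le t<n$. If $X_t>z_{B_t}$, the largest $I\supseteq B_t$ with $X_t>z_I$ satisfies $X_t\le z_{I^+}$. Writing $w_{t,I}=P_x[X_t\mathbf 1\{X_t>z_I\}]$, we obtain

$$\mathrm{Var}_xX_t\le P_x\min\{(X_t-P_xX_t)^2,z_{B_t}^2\}+\sum_{I\supseteq B_t}z_{I^+}w_{t,I}.\tag{22}$$

*Small values.* For $y\ge0$ and $0\le\mu\le z$, we have $z+y\le3\max\{z,|y-\mu|\}$. Hence

$$\min\{(y-\mu)^2,z^2\}\le\frac{3z(y-\mu)^2}{z+y}.$$

For each visit $k\in T_t$ to $x$, we have $X_t=D_{t^-,k}-D_{t,k}$ and $0\le D_{t,k}\le D_{t^-,k}$. By (20), both functions have mean at most $z_{B_t}$. Apply the last inequality to each of them and sum over the visits:

$$n_t(x)\,P_x\min\{(X_t-P_xX_t)^2,z_{B_t}^2\}\le6z_{B_t}\big[\Gamma_x(B_t,z_{B_t})+\Gamma_x(T_t,z_{B_t})\big].\tag{23}$$

*Large values.* Fix $I$ and $l$. Let $t$ range over the indices $1\le t<n$ with $\ell(t)=l$ and $B_t\subseteq I$. These intervals $B_t$ are disjoint. By (12) and (20),

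$$X_t=D_{k_I,t}-D_{k_I,t^-}\le M_{I,t}-M_{I,t^-}+z_I/4.$$

So $X_t>z_I$ implies $X_t\le2(M_{I,t}-M_{I,t^-})$. Since $M_{I,k}$ is nondecreasing in $k$, for $k\in I$ with $k<n$,

$$\sum_{t\le k}X_t\mathbf 1\{X_t>z_I\}\le2M_{I,k}\le2D_{k_I,k}.$$

In particular, the left side vanishes unless $D_{k_I,k}>z_I/2$. If $y>z/2$ and $\mu\le z/4$, then $y\le12(y-\mu)^2/(z+y)$. Therefore $\sum_{t\le k}w_{t,I}\le24\chi_k(I,z_I)$ whenever $x_k=x$.

Let $\bar n_t=\sum_{t'\ge t}n_{t'}(x)$, with $t'$ in the same range. Summing over the visits to $x$ gives $\sum_t\bar n_tw_{t,I}\le24\Gamma_x(I,z_I)$. Omitting indices with $n_t(x)=0$, we also have $\sum_tn_t(x)/\bar n_t\le1+\log N$. By Cauchy–Schwarz,

$$\sum_t\sqrt{n_t(x)w_{t,I}}\le\sqrt{24(1+\log N)\,\Gamma_x(I,z_I)}.\tag{24}$$

*Combining the two parts.* Summing (24) over the $L$ values of $l$ and using (22) and (23), we get

$$\sum_{1\le t<n}\sqrt{n_t(x)\mathrm{Var}_xX_t}\lesssim\sum_{|I|\ge2}\sqrt{\hat z_I\big[\Gamma_x(I,z_I)+\Gamma_x(I'',z_I)\big]}.$$

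Fix $I$ and $z\in\mathcal Z$, and sum the corresponding term over the pairs $x$ with $z_I(x)=z$. These pairs satisfy $z\le\hat z_I(x)$. By Cauchy–Schwarz and (17), their sum is

$$\lesssim\sqrt{C_I\sum_x\hat z_I(x)}+\sqrt{\frac{|I|}\kappa\sum_x\hat z_I(x)^2}+\sum_x\hat z_I(x).$$

Now sum over $z$ and $I$. We have $\sum_IC_I=(L+1)C$ and $\sum_I|I|=(L+1)N$. Cauchy–Schwarz and (21) turn (19) into

$$\sum_{k<n}b_k\lesssim\sqrt{C\,\kappa SA\Sigma_1}+\sqrt{\kappa SAN\Sigma_2}+\kappa SA\Sigma_1.$$

Substituting into (15) and solving for $C$ gives

$$C\lesssim\sqrt{\kappa SAN\Sigma_2}+\kappa SA\Sigma_1+\sum_{k<n}o_k.\tag{25}$$

**Step 4: The martingale term.** Choose $z\in\mathcal Z\cap[9\kappa L,18\kappa L]$, so that $D_{0,k}\le z$ always. Then

$$\mathrm{Var}_{x_k}f_k\le2\mathrm{Var}_{x_k}f_0+2\mathrm{Var}_{x_k}D_{0,k}\le2+4z\chi_k([0,N),z).$$

By (17), $\sum_{k<n}\mathrm{Var}_{x_k}f_k\lesssim\kappa(C+N+\kappa)$.

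Let $w=3\kappa+\sqrt{\kappa N}$, and note that $|P_{x_k}f_k-f_k(\xi_k)|\le w$. The same exponential supermartingale argument shows that, except with probability $e^{-\iota}$, for all $n$,

$$\sum_{k<n}\big(P_{x_k}f_k-f_k(\xi_k)\big)\le\frac1w\sum_{k<n}\mathrm{Var}_{x_k}f_k+w\iota\lesssim C+\sqrt{\kappa N}+\kappa.$$

Together with (16) and (25), this proves the bound. The total failure probability is at most $(2SAN^2+9N^2+1)e^{-\iota}\le p/N^2$. □

### Proof of Lemma 6

Fix $\pi\in\Pi_H$. Holding $\phi_k$ fixed, let $(\tilde u_i)$ be the feedback along an independent trajectory of $\pi$. Define

$$h_k(s^\circ)=H,\qquad h_k(s)=H+\mathbb E^\pi_s\Big[\sum_{i<\tau}\phi_k(\tilde u_i)\Big]\quad(s\ne s^\circ).$$

Then $0\le h_k\le\kappa$ and $|h_k-h_t|\le Hd(t,k)$. First-step analysis and the renewal-reward theorem give

$$\sum_a\pi(a|s)P_{s,a}[\phi_k(u)+h_k(s')]=\begin{cases}h_k(s),&s\ne s^\circ,\\ H+\mathbb E^\pi_{s^\circ}[\tau]\,(\lambda_k^\top J^\pi-j_k),&s=s^\circ.\end{cases}\tag{26}$$

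We prove by induction that

$$y_k\ge h_k(s_k),\qquad j_k-o_k/H\ge\lambda_k^\top J^\pi.\tag{27}$$

Suppose (27) holds before step $k$. Then (3) gives $W_k\ge V_k\ge h_k$, and (2) gives $j_k\ge\lambda_k^\top J^\pi$. Since $Q_k(x)\ge P_xf_k$ and $a_k$ is greedy, $Q_k(x_k)$ is at least the value of (26) at $s_k$.

If $s_k\ne s^\circ$, then $Q_k(x_k)\ge h_k(s_k)\ge0$ and $o_k=0$. If $s_k=s^\circ$, then $y_k\ge H$ and

$$o_k=(H-Q_k(x_k))^+\le H(j_k-\lambda_k^\top J^\pi).$$

In both cases (27) holds at step $k$.

Since $\pi$ was arbitrary, $j_k\ge\lambda_k^\top J$ for every $J\in\mathcal J$. Hence the quantity being clipped in (8) is at least $J^*(\rho_k)\ge0$. It follows that $\theta_{k,0}\ge J^*(\rho_k)$ and $\lambda_k^\top\theta_k\le j_k$.

By (27), the positive part in (2) is inactive, so $j_{k+1}\le j_k-o_k/H+d^\lambda(k,k+1)$. Summing gives

$$\sum_{k<n}o_k\le H\Big(1+2\sum_{k=1}^n\alpha_k\Big)\le\kappa\Lambda_1.$$

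Finally, (2) implies $j_k\le j_t+d^\lambda(t,k)$ for $t\le k$. Apply Lemma 7 with $F_k=j_k$, $e=d^\lambda$ and $R=1$. By (12),

$$\Delta_k\le(j_{k^-}-j_k+\alpha_k)+2\alpha_k\le2(M_{B_k}+2\omega_{B_k}).$$

Summing (13) over the levels gives $\Sigma_1\lesssim\Lambda_1$ and $\Sigma_2\lesssim\Lambda_2$. □

### Proof of Theorem 3

The construction adapts the two-state example of Jaksch, Ortner, and Auer (2010). Besides $s^\circ$, there are $S'=S-1$ *low* states. An action consists of one of $A'=A/2$ arms and a choice $r\in\{0,1\}$. Each low state has one *good* arm, drawn uniformly and independently. Let $\nu=\frac1{96}\sqrt{HS'A'/K}\le1$.

From a low state, the next state is $s^\circ$ with probability $(1+\nu)/H$ for the good arm and $1/H$ for the others. From $s^\circ$, it is $s^\circ$ with probability $1-1/H$. Otherwise the next state is a uniform low state. The initial state is also a uniform low state.

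Let $\varphi=(1+\nu)/(2+\nu)$, the largest stationary probability of $s^\circ$. The reward is $r$, and the utility and threshold are

$$g=\tfrac14+\tfrac12\mathbf 1\{s=s^\circ\}+\delta(1-2r),\qquad \rho=\tfrac14+\tfrac\varphi2.$$

Every stationary policy is ergodic and lies in $\Pi_H$. Playing good arms with $r=0$ has utility $\rho+\delta$. Playing good arms with a uniformly random $r$ is optimal, and $J^*(\rho)=1/2$. The relative value functions of this policy have spans $0$ and $(1-\varphi)H/2$, so (9) holds.

Let $N^\circ$ count the steps at $s^\circ$, and let $N_{\rm bad}$ count the steps at low states that do not use the good arm. Then

$$2\delta\,\mathrm{Regret}(K)+\mathrm{Violation}(K)=\tfrac12(K\varphi-N^\circ).$$

The trajectory enters $s^\circ$ at least as often as it leaves it. Hence $(1+\nu)(K-\mathbb EN^\circ)-\nu\mathbb EN_{\rm bad}\ge\mathbb EN^\circ$, which gives

$$K\varphi-\mathbb EN^\circ\ge\tfrac\nu3\,\mathbb EN_{\rm bad},\qquad \mathbb EN^\circ\le\tfrac23K.\tag{28}$$

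Fix a low state $s$ and the good arms of the other states. Let $\mathbb P_a$ be the law of the trajectory when arm $a$ is good at $s$, and let $\mathbb P_0$ be the law when no arm is. Let $N_a$ count the uses of arm $a$ at $s$. Each step is at $s$ with conditional probability at most $1/S'$. So under all these laws, $\mathbb E\sum_aN_a\le K/S'$ and $\mathbb EN_a^2\le2(K/S')^2$.

The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le2\nu^2\mathbb E_0N_a/H$. By Cauchy–Schwarz and the bound $\int(\sqrt{d\mathbb P_0}-\sqrt{d\mathbb P_a})^2\le\mathrm{KL}(\mathbb P_0\|\mathbb P_a)$,

$$\mathbb E_aN_a-\mathbb E_0N_a\le\sqrt{2(\mathbb E_aN_a^2+\mathbb E_0N_a^2)\,\mathrm{KL}(\mathbb P_0\|\mathbb P_a)}\le\frac{4K\nu}{S'}\sqrt{\frac{\mathbb E_0N_a}H}.$$

Averaging over $a$, the expected number of good pulls at $s$ is at most $K/(4S')+K/(24S')$. Therefore $\mathbb EN_{\rm bad}\ge K/3-7K/24=K/24$ on average over the instances. By (28), some instance has

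$$2\delta\,\mathbb E[\mathrm{Regret}(K)]+\mathbb E[\mathrm{Violation}(K)]\ge\frac{\nu K}{144}\ge3\cdot10^{-5}\sqrt{HSAK}.\qquad\square$$

## Implementation

At step $k$, data are kept only for the at most $L+1$ indices $t\preceq k$. These form a stack, because $(k+1)^-\preceq k$. For each such $t$ we store:

- $Z_t$, $\lambda_t$, $\sum_{i<t}v_i$, $j_t$, $d(0,t)$ and $d^\lambda(0,t)$;
- the tables $V_t$ and $W_t$;
- a count and $G$ group sums for each state-action pair;
- the running minima $\min_{i<k:\,s_i=s}[y_i+\kappa d(i,t)]$, and their analogues for $W$ and $j$.

This takes $O(SA\iota^2+m\iota)$ numbers.

Step $k$ updates the running minima using $d(k,t)=d(0,k)-d(0,t)$. For $i<t$ we have $d(i,t)=d(i,t^-)+\Delta_t$. So the minima of a new index equal those of its parent plus a constant, and capping them gives $V_t$ and $W_t$. The same argument with $d^\lambda$ gives $j_t$.

The entries of a state need to be refreshed only when that state is next observed. Indices added since its last visit are filled in by the same rule, with empty groups. Each step therefore uses $O(A\iota^2+m\iota)$ operations.
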